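# Asymmetric Numeral Systems and Discretized Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric numeral systems (ANS) are the finite-state entropy coders inside Zstandard and JPEG XL. Duda predicted in 2013 that a coder with $L$ states wastes $O(1/L^2)$ bits per symbol. The bounds proved since are of order $1/L$, and for individual messages the prediction is false.

We prove the prediction for random sources. Duda's table for a source $p$ with denominator $L$ has redundancy at most $\frac{\log e}{8L^2}\sum_s 1/p_s$. Similar bounds hold for arbitrary $p$, for the range variant of ANS, and for sources with memory. We also prove a worst-case lower bound of $\Omega(1/L^2)$ for all lossless encoders with $L$ states. This determines the minimax redundancy of finite-state coding on a fixed alphabet with probabilities bounded below.

Our main tool is an identity: on every message, the ANS code length is within one digit of the log loss of an online forecaster with discretized predictions. The rounding in this forecaster is unbiased, so it costs only a variance. Finally, we show that randomizing the tables gives the quadratic rate in expectation on every individual message.

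## 1 Introduction

An entropy coder turns a probabilistic model of a message into a short binary string. A Huffman coder keeps no state, but spends a whole number of bits on each symbol. An arithmetic coder carries fractional bits from one symbol to the next, at the price of more work per symbol. Asymmetric numeral systems (Duda, 2009, 2013) store the fractional bits in a small automaton, so that coding a symbol takes a shift and a table lookup.

The basic question about ANS is how its *redundancy*, the expected code length per symbol minus the entropy, depends on the number of states $L$. From experiments and a heuristic second-order expansion, Duda (2013) predicted that it decays like $1/L^2$.

To our knowledge, all proven bounds are of first order. Yamamoto and Iwata (2024) obtain $O(1/L)$ for memoryless sources. For an alphabet of size $m$, Kosolobov (2022) proves a bound of $O(m/L)$ for individual messages. He also gives messages that attain it, which refutes the worst-case form of the prediction. A proof of the quadratic rate must therefore show that the first-order errors cancel on average. The obstacle is that the average is over the stationary distribution of the encoder, for which no general formula is known.

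### 1.1 The redundancy of ANS

Our first result proves the quadratic rate. It covers Duda's *precise* table and the range variant *rANS*, both defined in Section 2.1. For a distribution $p$ on $[m]$, let

$$\Delta_L(p)=\sum_{s=1}^m\frac{1}{L\max\{1,Lp_s\}}\;\le\;\min\Big\{\frac mL,\ \frac1{L^2}\sum_s\frac1{p_s}\Big\}.$$

**Theorem 1.** *On a memoryless source $p$, ANS has the following guarantees.*

| Coder | Assumption | Redundancy at most |
|---|---|---|
| Precise table, any radix | all $Lp_s$ are integers | $\dfrac{\log e}{8L^2}\sum_s\dfrac1{p_s}$ |
| rANS, any radix | all $Mp_s$ are integers, and $M$ divides $L$ | $\dfrac{\log e}{8}\Big(\dfrac ML\Big)^2$ |
| Precise table with rounded counts, radix 2 | $L\ge 2m$ | $50\,\Delta_L(p)$ |

The theorem needs no assumption on the mixing or irreducibility of the encoder. The bounds also extend to finite messages and to sources with memory (Corollary 11).

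The exponent 2 cannot be improved by any finite-state code. Within ANS, the dependence on $p$ is also tight for a family of sources. Call $p$ *paired* if its symbols can be matched so that the two probabilities in each pair differ by exactly $1/(4L)$. An example is $p_s=1/m\pm1/(8L)$ with $m$ even and $L\ge2m$, for which $\Delta_L(p)=\Theta(m^2/L^2)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that:*

*(a) For every $m\ge2$ and $L\ge1$, there is a source with all $p_s\ge1/(4m)$ on which every lossless encoder with at most $L$ states has redundancy at least $c/L^2$.*

*(b) On a paired source, every radix-2 ANS table with $L$ states has redundancy at least $c\,\Delta_L(p)$.*

Part (a) and the last row of Theorem 1 give the following.

**Corollary 3.** *Fix $m\ge2$. In the worst case over memoryless sources with all $p_s\ge1/(4m)$, the best lossless encoder with $L$ states has redundancy $\Theta(1/L^2)$. ANS attains this rate.*

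The hard sources in Theorem 2 depend on $L$. We leave open the corresponding question for a fixed source.

**Question 1.** *Suppose some $p_s$ is not a power of two. Does the best table for $p$ have redundancy $\Omega(1/L^2)$ as $L\to\infty$?*

### 1.2 ANS as a discretized forecaster

Theorem 1 comes from a reduction to online prediction.

**Theorem 4 (Informal version of Theorem 8).** *Every ANS coder defines an online forecaster whose state is an integer $n$ and whose predictions in that state are multiples of $1/n$. On every message, the code length and the forecaster's total log loss differ by less than one digit.*

**Techniques.** We follow a template that Fishelson et al. (2025) developed for swap regret and calibration. They discretize an action set and build a Markov chain whose transitions round a continuous recommendation onto the discretization. Stationarity reduces the total discretization error to the errors of single roundings. When the rounding is *unbiased* and the loss is smooth, each such error is quadratic in the grid spacing. Nothing else about the stationary distribution has to be known, and this is what makes the template useful here.

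The ANS encoder is itself a rounded chain. Ideally it would multiply its state by $1/p_s$, and the table rounds the result to an integer. However, this rounding can be biased at every state, so the template does not apply to it.

We instead follow a *threshold* $n$ on the state, in the opposite direction of time. The table divides $n$ into integers $N_s(n)\approx np_s$ that sum exactly to $n$. If the next symbol $S$ has distribution $p$, then

$$\mathbb E\big[N_S(n)/p_S\big]=n .$$

Thus the threshold is rounded without bias, with the source supplying the randomness. Theorem 4 shows that following the threshold gives the same code length as following the encoder.

### 1.3 Individual messages

A fixed message supplies no randomness. Fishelson et al. face the same difficulty with an adversary, and their learner uses its own coins to round. Doing the same with the tables restores the quadratic rate. Below, the radix is 2 and $B$ is the number of bits emitted.

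**Theorem 5.** *(a) Suppose the encoder and decoder share random coins. Let $p_t$ be any model of the $t$-th symbol given the earlier ones, with all entries at least $1/L$. The tables can be drawn at random so that, for every message $s_1,\dots,s_T$,*

$$\mathbb E[B]\le 1+\sum_{t=1}^T\Big(\log\frac1{p_t(s_t)}+\frac{15}{L^2\,p_t(s_t)^2}\Big).$$

*(b) Let $p$ be paired. For every deterministic rule that chooses each table from the earlier symbols, and every $T$, some message has*

$$B\ge-1+\sum_{t=1}^T\Big(\log\frac1{p_{s_t}}+\frac{m}{32L}\Big).$$

If the model is the empirical distribution $p$ of the message, the excess in (a) is $15L^{-2}\sum_s1/p_s$ bits per symbol. The construction draws a new table for every symbol, and we make no claim about its speed.

### 1.4 Related work

**Analysis of ANS.** The closest works are Duda (2013), Kosolobov (2022), and Yamamoto and Iwata (2024), discussed above. Duda's heuristic already has the shape of our bound, with squared rounding errors weighted by $1/p_s$. Townsend (2020) proves a bound for rANS that is linear in $M/L$. Dubé and Yokoo (2019) and Pieprzyk et al. (2023) search for good tables, and Steiner et al. (2025) construct tables of small discrepancy.

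**Arithmetic coding and duality.** Our forecaster behaves like the range register of a finite-precision arithmetic coder. Such coders are known to have second-order average loss (Howard and Vitter, 1994). Passing from a monotone Markov chain to a chain on thresholds is the idea behind the duality of Siegmund (1976). We have not seen the resulting identity between the two code lengths stated before.

**Finite-state codes.** Our model of lossless encoders is that of Ziv and Lempel (1978). The proof of Theorem 2(a) begins with a spectral form of their generalized Kraft inequality; see also Merhav (2026).

**Calibration.** Luo et al. (2025) extend the approach of Fishelson et al. to the log loss, where calibration error is measured by KL divergence. Theorem 9 expresses the redundancy of ANS as an error of this kind.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm. Entropy $H$ and KL divergence $D$ are measured in bits. All source probabilities are positive. We use the standard inequalities

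$$\sum_s(\sqrt{p_s}-\sqrt{q_s})^2\;\le\;D(p\|q)\ln2\;\le\;\sum_s\frac{(p_s-q_s)^2}{q_s}.\tag{1}$$

### 2.1 Asymmetric Numeral Systems

Fix an integer radix $b\ge2$ and positive integer *counts* $L_1,\dots,L_m$ with sum $L$. The states are the integers in $[L,bL)$, so there are $L$ states when $b=2$.

A *table* $w$ assigns a symbol $w_x$ to each state $x$, using symbol $s$ exactly $(b-1)L_s$ times. For integers $n\in[L,bL]$, define

$$N_s(n)=L_s+\#\{x\in[L,n):w_x=s\}.$$

Then $L_s\le N_s(n)\le bL_s$ and $\sum_sN_s(n)=n$. For an integer $j\in[L_s,bL_s)$, let $C(s,j)$ be the unique state $x$ with $w_x=s$ and $N_s(x)=j$. Since $C(s,\cdot)$ lists the occurrences of $s$ in increasing order,

$$C(s,j)<n\iff j<N_s(n).\tag{2}$$

**Encoding and decoding.** To encode $s$ from state $x$, find the integer $k\ge0$ with $x/b^k\in[L_s,bL_s)$. Emit the $k$ lowest digits of $x$ and move to

$$x'=C\big(s,\lfloor x/b^k\rfloor\big).$$

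The decoder recovers $s=w_{x'}$ and $\lfloor x/b^k\rfloor=N_s(x')$. It then appends emitted digits, most recent first, until the value is at least $L$.

A message $s_1,\dots,s_T$ is encoded from last symbol to first, so that it is decoded in order. The encoder starts in any state $x_{T+1}$. Encoding $s_t$ takes it from $x_{t+1}$ to $x_t$ and emits $k_t$ digits. The table and its counts may change with $t$, as long as $L$ and $b$ stay fixed.

The code length in bits is $B=(\log b)\sum_tk_t$. The final state $x_1$ is sent once and is not counted. For a fixed table and a memoryless source, the redundancy is

$$R(w,p)=\lim_{T\to\infty}\mathbb E[B]/T-H(p).$$

**Two standard tables.** Let $\hat p_s=L_s/L$.

- The *precise table* gives symbol $s$ the keys $(j+\frac12)/\hat p_s$ for integers $j\in[L_s,bL_s)$. It sorts all keys, breaking ties arbitrarily, and lists their symbols in that order.
- The *rANS table* starts from positive integer frequencies $f_s$ whose sum $M$ divides $L$. It assigns $f_s$ consecutive residues modulo $M$ to symbol $s$. Here $\hat p_s=f_s/M$.

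### 2.2 Finite-State Encoders

A finite-state encoder in state $z$ reads a symbol $s$, outputs a binary string of length $\ell(z,s)\ge0$, and moves to a state $g(z,s)$. It is *lossless* if, among inputs of any given length, the initial state, the concatenated output and the final state determine the input. Its redundancy is its limiting expected output length per symbol minus $H(p)$. Radix-2 ANS with a fixed table is a lossless encoder with $L$ states.

### 2.3 Unbiased Rounding

The following is the smooth-loss rounding bound of Fishelson et al. (2025), specialized to the loss $-\ln$.

**Lemma 6.** *If $Z$ is a bounded random variable with $Z\ge a>0$, then*

$$\mathbb E\log\frac{\mathbb EZ}{Z}\le\frac{\log e}{2a^2}\operatorname{Var}Z.$$

*Proof.* Let $\mu=\mathbb EZ$. The second derivative of $-\ln$ is at most $1/a^2$ on $[a,\infty)$, so

$$\ln\frac{\mu}{Z}\le-\frac{Z-\mu}{\mu}+\frac{(Z-\mu)^2}{2a^2}.$$

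The linear term has mean zero. ∎

## 3 From ANS to Discretized Forecasting

Given the tables used by the coder, the *threshold forecaster* starts at an integer $n_1\in[L,bL)$. In round $t$, with $N_s$ computed from the $t$-th table, it does the following.

1. Predict $q_t(s)=N_s(n_t)/n_t$.
2. Observe $s_t$.
3. Set $n_{t+1}=b^{\kappa_t}N_{s_t}(n_t)$, where $\kappa_t\ge0$ is the integer that places $n_{t+1}$ in $[L,bL)$.

Each $q_t$ is a probability distribution, determined by $n_1$, the first $t$ tables and $s_1,\dots,s_{t-1}$. In contrast, the encoder state $x_t$ depends on $s_t,\dots,s_T$. The next lemma ties the two processes together.

**Lemma 7.** *For every $t$,*

$$k_t-\mathbf 1[x_t<n_t]=\kappa_t-\mathbf 1[x_{t+1}<n_{t+1}].$$

*Proof.* Write $s=s_t$, $x=x_{t+1}$ and $N=N_s(n_t)$. We show that both sides equal $\lfloor\log_b(x/N)\rfloor$.

By (2), $x_t<n_t$ holds exactly when $\lfloor x/b^{k_t}\rfloor<N$. As $N$ is an integer, this is equivalent to $x/(b^{k_t}N)<1$. This ratio lies in $[1/b,b)$, because $x/b^{k_t}\in[L_s,bL_s)$ and $N\in[L_s,bL_s]$. Hence

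$$\lfloor\log_b(x/N)\rfloor-k_t=-\mathbf 1[x_t<n_t].$$

Next, $x$ and $n_{t+1}=b^{\kappa_t}N$ both lie in $[L,bL)$, so their ratio lies in $(1/b,b)$. Hence

$$\lfloor\log_b(x/N)\rfloor-\kappa_t=-\mathbf 1[x<n_{t+1}].\qquad∎$$

**Theorem 8.** *For every message, every sequence of tables and every initial encoder state, the threshold forecaster started at $n_1=L$ satisfies*

$$\Big|B-\sum_{t=1}^T\log\frac1{q_t(s_t)}\Big|<\log b .$$

*For any other $n_1$, the same holds with $2\log b$ on the right.*

*Proof.* Let $\psi_t=\mathbf 1[x_t<n_t]-\log_b(n_t/L)$. The indicator can equal 1 only if $n_t>L$, so $|\psi_t|<1$. Moreover, $\psi_t=0$ when $n_t=L$.

The forecaster's update gives

$$\kappa_t=\log_b\frac1{q_t(s_t)}+\log_bn_{t+1}-\log_bn_t.$$

Substituting this in Lemma 7,

$$k_t=\log_b\frac1{q_t(s_t)}+\psi_t-\psi_{t+1}.$$

Sum over $t$ and multiply by $\log b$. ∎

## 4 Analytic Template: A Markov Chain on Thresholds

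For a fixed table, write $q^{(n)}_s=N_s(n)/n$. When the symbols are drawn independently from $p$, the thresholds $n_t$ form a Markov chain on the integers in $[L,bL)$. We call it the *threshold chain*.

**Theorem 9.** *(a) Let $S_1,\dots,S_T$ be a random message, and let $p_t$ be the conditional law of $S_t$ given the earlier symbols. Suppose each table is a function of the earlier symbols. Then, with $n_1=L$,*

$$\Big|\,\mathbb E[B]-H(S_1,\dots,S_T)-\sum_{t=1}^T\mathbb E\,D(p_t\|q_t)\Big|<\log b .$$

*(b) For a fixed table $w$, a memoryless source $p$, and any stationary distribution $\nu$ of the threshold chain,*

$$R(w,p)=\sum_n\nu(n)\,D\big(p\,\|\,q^{(n)}\big).$$

*In particular, $R(w,p)$ lies between the minimum and the maximum of $D(p\|q^{(n)})$ over $n$.*

*Proof.* For (a), $q_t$ is a function of the earlier symbols. Conditioned on them, $\log(1/q_t(S_t))$ has mean $H(p_t)+D(p_t\|q_t)$. Take expectations in Theorem 8 and apply the chain rule for entropy.

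For (b), draw $n_1$ from $\nu$, independently of the message. This choice has no effect on $B$. Each $n_t$ now has law $\nu$ and is independent of $S_t$. The expected loss in every round is therefore $H(p)+\sum_n\nu(n)D(p\|q^{(n)})$. Apply Theorem 8, divide by $T$, and let $T\to\infty$. ∎

**Example.** Take $b=2$, $L=3$ and $p=(\frac23,\frac13)$. The precise table is $(w_3,w_4,w_5)=(1,2,1)$. The encoder has stationary law $(\frac25,\frac13,\frac4{15})$ and emits $\frac{14}{15}$ bits per symbol, so its redundancy is about $0.01504$. The threshold chain has stationary law $(\frac25,\frac35,0)$, with $q^{(3)}=p$ and $q^{(4)}=(\frac34,\frac14)$. Theorem 9 gives the same value, $\frac35D(p\|q^{(4)})\approx0.01504$.

## 5 Redundancy for Random Sources

### 5.1 Upper Bounds

By Theorem 9(b), Theorem 1 follows from a bound on one step of the threshold chain.

**Lemma 10.** *In each row of Theorem 1, the stated bound holds for $D(p\|q^{(n)})$ at every state $n$.*

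*Proof.* Fix $n$, draw $S$ from $\hat p$, and let $Z=N_S(n)/\hat p_S$. Then $\mathbb EZ=n$ and $Z\ge L$. By Lemma 6,

$$D\big(\hat p\,\|\,q^{(n)}\big)=\mathbb E\log\frac nZ\le\frac{\log e}{2L^2}\operatorname{Var}Z.\tag{3}$$

**Case 1: the precise table, with $\hat p=p$.** Let $y$ be the key placed at state $n$. The keys of $s$ with $j<N_s(n)$ come before it in the sorted order, and the others do not. Therefore

$$\frac{N_s(n)-\frac12}{\hat p_s}\le y\le\frac{N_s(n)+\frac12}{\hat p_s}.$$

If $N_s(n)$ equals $L_s$ or $bL_s$, one of these two keys does not exist, and the corresponding inequality follows from $L<y<bL$. Thus

$$\operatorname{Var}Z\le\mathbb E(Z-y)^2\le\sum_s\frac1{4\hat p_s}.\tag{4}$$

Substituting in (3) gives the first row.

**Case 2: rANS, with $\hat p=p$.** Each full period contains $f_s$ copies of $s$. Hence

$$f_s\lfloor n/M\rfloor\le N_s(n)\le f_s\big(\lfloor n/M\rfloor+1\big).$$

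So $Z$ takes values in an interval of length $M$, and $\operatorname{Var}Z\le M^2/4$. Substituting in (3) gives the second row.

**Case 3: arbitrary $p$, with $b=2$ and $L\ge2m$.** We first choose the counts. Let $\tau>0$ be the least real number with $\sum_s(\lfloor\tau p_s\rfloor+1)\ge L$. By minimality, $\sum_s\lceil\tau p_s\rceil<L$. So there are positive integers $L_s$ with sum $L$ and

$$\tau p_s\le L_s\le\tau p_s+1.$$

Summing the upper bounds gives $\tau\ge L-m\ge L/2$. Use the precise table with these counts, and let $A=\sum_s1/(LL_s)$. Since $L_s\ge\max\{1,Lp_s/2\}$, we have $A\le2\Delta_L(p)$.

The variable $p_S/\hat p_S$ has mean 1. Its variance is at most its second moment about $L/\tau$, so

$$\sum_s\frac{(p_s-\hat p_s)^2}{\hat p_s}\le\frac{L^2}{\tau^2}\sum_s\frac{(\tau p_s-L_s)^2}{LL_s}\le4A .$$

Write $q=q^{(n)}$. Inequality (4) depends only on the table, and gives

$$\sum_s\frac{(q_s-\hat p_s)^2}{\hat p_s}=\frac{\operatorname{Var}Z}{n^2}\le\frac A4 .$$

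Finally, $q_s\ge L_s/(2L)=\hat p_s/2$. By (1),

$$D(p\|q)\ln2\le2\sum_s\frac{(p_s-q_s)^2}{\hat p_s}\le4\Big(4A+\frac A4\Big)=17A\le34\,\Delta_L(p).$$

Since $34\log e<50$, the third row follows. ∎

Combining the lemma with Theorem 9(a) covers context models and other adaptive uses of ANS.

**Corollary 11.** *Let $b=2$ and $L\ge2m$. Encode each symbol of a random message with the table that Case 3 builds from its conditional law $p_t$. Then*

$$\mathbb E[B]\le H(S_1,\dots,S_T)+1+50\sum_{t=1}^T\mathbb E\,\Delta_L(p_t).$$

### 5.2 Lower Bounds

The proof of Theorem 2(a) is in Appendix A. For part (b), we show that a paired source is far from every prediction the forecaster can make.

**Lemma 12.** *Let $p$ be paired, let $n\in[L,2L)$, and let all entries of $q$ be multiples of $1/n$. Then every pair $\{s,s'\}$ satisfies*

$$|p_s-q_s|+|p_{s'}-q_{s'}|\ge\frac1{8L}.$$

*Proof.* The number $n(q_s-q_{s'})$ is an integer, while $n|p_s-p_{s'}|\in[\frac14,\frac12)$. So the left side is at least $1/(4n)$. ∎

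*Proof of Theorem 2(b).* Fix $n$ and write $q=q^{(n)}$. By Lemma 12, each pair contains a symbol $s$ with $d:=|p_s-q_s|\ge1/(16L)$. For this symbol,

$$(\sqrt{p_s}-\sqrt{q_s})^2\ge\frac{d^2}{2(p_s+q_s)}\ge\frac{d^2}{4p_s+2d}\ge\frac1{1056\,L\max\{1,Lp_s\}}.$$

The last step uses that $d^2/(4p_s+2d)$ increases with $d$.

The two terms of $\Delta_L(p)$ that belong to a pair are within a factor $5/4$ of each other. Summing over pairs and using (1), we get $D(p\|q)\ge\Delta_L(p)/2400$. This holds for every $n$, so Theorem 9(b) completes the proof. ∎

## 6 Redundancy for Individual Messages

We now construct a random table for which each $N_s(n)$ is an unbiased rounding of $np_s$. We use a theorem of Tijdeman (1980): for every distribution $\lambda$ on $[m]$, there is an infinite word in which every prefix of length $i$ contains each symbol $s$ a number of times that differs from $i\lambda_s$ by less than 1.

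Let $b=2$, and suppose all $p_s\ge1/L$. Draw a table as follows.

1. Round $Lp$ by systematic sampling. That is, let $P_s=p_1+\dots+p_s$ with $P_0=0$, draw $U$ uniformly from $[0,1)$, and set $L_s=\lfloor U+LP_s\rfloor-\lfloor U+LP_{s-1}\rfloor$.
2. Take the first $L$ letters of a Tijdeman word for $\lambda_s=L_s/L$. They contain exactly $L_s$ copies of $s$.
3. Rotate these letters by a uniformly random cyclic shift.

**Lemma 13.** *For every state $n$ and symbol $s$,*

$$\mathbb E\log\frac{n}{N_s(n)}\le\log\frac1{p_s}+\frac{15}{(Lp_s)^2}.$$

*Proof.* The counts sum to $L$. Each $L_s$ is the floor or the ceiling of $Lp_s$ and has mean $Lp_s$. In particular, $\operatorname{Var}L_s\le\frac14$. Since $Lp_s\ge1$, we also have $L_s\ge\max\{1,Lp_s/2\}$.

Condition on the counts. Then $N_s(n)-L_s$ is the number of copies of $s$ in a uniformly random cyclic window of length $n-L$. Its mean is $(n-L)L_s/L$. The periodic repetition of our $L$ letters still has Tijdeman's property, and a window is a difference of two prefixes. So the count is always within 2 of its mean.

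It follows that

$$\mathbb EN_s(n)=np_s,\qquad\operatorname{Var}N_s(n)\le4+(n/L)^2\operatorname{Var}L_s\le5.$$

Apply Lemma 6 with $Z=N_s(n)$ and $a=Lp_s/2$. The resulting error is $10\log e/(Lp_s)^2$, which is less than $15/(Lp_s)^2$. ∎

*Proof of Theorem 5.* For (a), draw the $t$-th table from $p_t$ as above, using fresh shared coins. The decoder knows $p_t$ when it reaches position $t$, so it can reproduce the table.

Start the forecaster at $n_1=L$. For a fixed message, $n_t$ depends only on the first $t-1$ tables, and is therefore independent of the $t$-th. Lemma 13 bounds $\mathbb E\log(1/q_t(s_t))$ for each $t$. Sum these bounds and apply Theorem 8.

For (b), build the message one symbol at a time. The earlier symbols determine $q_t$. By Lemma 12, $\|p-q_t\|_1\ge m/(16L)$, so

$$\sum_sp_s\Big(1-\frac{q_t(s)}{p_s}\Big)_+=\frac12\|p-q_t\|_1\ge\frac m{32L}.$$

Hence some symbol $s$ has $\log(p_s/q_t(s))\ge1-q_t(s)/p_s\ge m/(32L)$. Choose it as $s_t$. Summing over $t$ and applying Theorem 8 proves the claim. ∎

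## Appendix A. A Lower Bound for All Finite-State Encoders

We prove Theorem 2(a). Any lossless encoder can be viewed as rounding a random walk on a circle onto $L$ points. We choose a source for which the steps of the walk are much shorter than $1/L$. A piecewise quadratic test function then shows that the rounding errors cannot be much smaller than the steps.

**The source.** Take a full binary tree with $m$ leaves whose depths differ by at most one, and let $p^0_s=2^{-\mathrm{depth}(s)}$. Then $p^0_s\ge1/(2m)$, and each of the two subtrees of the root has mass $\frac12$.

Let $\theta=1/(100L)$. Set $p_s=(1+\theta)p^0_s$ on one subtree and $p_s=(1-\theta)p^0_s$ on the other. Then all $p_s\ge1/(4m)$. With $a_s=\ln(p_s/p^0_s)$ and $h=\sum_sp_sa_s$, we have

$$0.9\,\theta\le|a_s|\le1.1\,\theta,\qquad0\le h\le\theta^2,$$

where the bounds on $h$ follow from (1).

**Reduction to an irreducible encoder.** Fix a lossless encoder with at most $L$ states. Its state eventually enters a closed communicating class, and its redundancy is an average of the redundancies of these classes. Since all $p_s$ are positive, each class is itself a lossless encoder. We may therefore assume that the encoder is irreducible.

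Let $z$ have the stationary law of the encoder, let $s\sim p$ be independent of $z$, and let $z'=g(z,s)$. Let $\rho$ be the redundancy in nats.

**Rounding errors.** Define the matrix

$$K(y,y')=\sum_{\sigma:\,g(y,\sigma)=y'}2^{-\ell(y,\sigma)}.$$

Distinct inputs of length $T$ that lead from $y$ to $y'$ have distinct outputs. The outputs of any one length therefore contribute at most 1 to $K^T(y,y')$. So $K^T(y,y')\le1+T\max\ell$, and $K$ has spectral radius at most 1. By the Perron–Frobenius theorem, there is a positive vector $v$ with $Kv\le v$.

Let $\phi=\ln v$, and define

$$\xi=\phi(z')-\phi(z)-\ell(z,s)\ln2-\ln p_s,\qquad r(z)=-\mathbb E[\xi\mid z].$$

Stationarity gives $\mathbb E\,r(z)=\rho$. The inequality $Kv\le v$ says that $\mathbb E[e^\xi\mid z]\le1$.

Put $\omega(x)=\min\{x^2,|x|\}$. For all real $x$ we have $e^x-1-x\ge\omega(x)/3$. Hence

$$r(z)\ge\tfrac13\,\mathbb E[\omega(\xi)\mid z]\ge0,\qquad\mathbb E\,\omega(\xi)\le3\rho.\tag{5}$$

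Output lengths are integers and each $p^0_s$ is a power of two. Therefore, with $\delta=a_s+\xi$,

$$\phi(z')\equiv\phi(z)+\delta\pmod{\ln2}.\tag{6}$$

**The test function.** On the circle $\mathbb R/(\ln2)\mathbb Z$, let $E$ be the set of points within $2\theta$ of $\phi(y)$ for some state $y$. Its measure satisfies $|E|\le4\theta L=0.04$. Let $\gamma=|E|/(\ln2-|E|)$, so that $\gamma\le0.1$.

The function equal to 1 on $E$ and to $-\gamma$ elsewhere has mean zero. It is therefore the almost-everywhere second derivative of a periodic function $u$ with Lipschitz derivative. The derivative $u'$ vanishes somewhere, and its total increase over a period is $|E|$. Thus $|u'|\le0.04$.

Consider the Taylor remainder

$$Q=u(\phi(z)+\delta)-u(\phi(z))-u'(\phi(z))\,\delta.$$

By (6) and stationarity, the first two terms have the same expectation. Also $\mathbb E[\delta\mid z]=h-r(z)$. Using $r\ge0$, we obtain

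$$\mathbb EQ\le0.04\,(\theta^2+\rho).\tag{7}$$

We bound $Q$ from below in two cases.

**Case 1: $|\xi|\le\theta/10$.** Here $0.8\,\theta\le|\delta|\le1.2\,\theta$. The step stays inside $E$, so $Q=\delta^2/2\ge0.32\,\theta^2$.

**Case 2: $|\xi|>\theta/10$.** Here $|\delta|\le12|\xi|$. The bound $u''\ge-0.1$ gives $Q\ge-7.2\,\xi^2$, and the bound $|u'|\le0.04$ gives $Q\ge-|\xi|$. Together these give $Q\ge-8\,\omega(\xi)$. In this case we also have $\theta^2\le100\,\omega(\xi)$.

In both cases, $Q\ge0.32\,\theta^2-40\,\omega(\xi)$. Taking expectations and using (5) and (7),

$$0.32\,\theta^2-120\rho\le0.04\,(\theta^2+\rho).$$

Thus $\rho\ge\theta^2/500=1/(5\cdot10^6L^2)$. The redundancy in bits is $\rho\log e\ge\rho$, which completes the proof. ∎
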